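\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\lin}{lin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\cA{\mathcal{A}}\def\cH{\mathcal{H}}\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}

\title{Linear Convergence of Generalized Pursuit\\ from Uniform Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy pursuit approximates a vector by a linear combination of few atoms from a dictionary. Khanna, Tschannen and Jaggi state that it converges linearly to the best approximation in the span of an arbitrary bounded dictionary in a Hilbert space. We give a two-paragraph proof. Since every vector in the span is a \emph{finite} combination of atoms, the polar set of the dictionary is bounded, and one line search then gives the rate. The proof needs no orthogonalization, no compactness and no width assumption. It is the same in finite and infinite dimension, and it covers inexact oracles and atom corrections. The rate depends only on the dictionary and the accuracy of the oracle. We make explicit two conventions without which the statement is false: the oracle searches both signs of each atom, and the best approximation exists for every target.
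\end{abstract}

\section{Introduction}
Many structured matrix factorization problems ask for a short linear combination of prescribed atoms that is close to a given target. Pursuit algorithms build such a combination one atom at a time, so their convergence rate bounds the rank needed for a given accuracy. The main result of \citet[Theorem~1]{ktj}, referred to below as KTJ, is that this rate is linear for the least-squares objective, with no incoherence assumption and with a target that may lie outside the span of the atoms.

A proof has two tasks. The first is to bound the progress of one iteration in terms of the angle between the error and the new atom. The second is to keep this angle away from $\pi/2$, uniformly over the iterations. KTJ carry out the first through four auxiliary propositions and a Gram--Schmidt computation. Their contraction factor still depends on the iteration, so the second task remains. In the other proofs we know, the first task takes one line. The second is either settled by minimizing a continuous function over a compact sphere, which requires finite dimension, or turned into a hypothesis.

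In this paper we simplify the second task. We rescale each error so that its inner product with every atom is at most one. The rescaled errors then have bounded inner products with any fixed combination of atoms, so they are bounded in norm. In finite dimension this says only that vectors with bounded coordinates are bounded. In general it is the uniform boundedness principle, whose three-line proof we include.

\textbf{Related work:} The shortest earlier argument we know is the one of \citet{mz} for matching pursuit in finite dimension, which combines a line search with compactness of the sphere; see also \citet{dma}. We use their line search unchanged. For general dictionaries, linear rates have been proved under the assumption of a positive greedy factor \citep{jd}, a positive minimal directional width \citep{l17}, or a norming dictionary \citep{bbf}. These are versions of the same condition, and \citet{l18} give an affine invariant analysis. Our constant equals that of \citet{l17} for least squares, but we obtain its positivity from the existence of the minimizer in the statement of KTJ.

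We have not found this deduction in the pursuit literature. It has a classical analogue for alternating projections, where closedness of a sum of subspaces gives a linear rate \citep{bb}. Our proof of uniform boundedness is the argument of \citet{sokal}, written for inner products. Our converse is modelled on the dichotomy between linear and arbitrarily slow convergence that \citet{bk} prove for the pure and weak greedy algorithms.

\paragraph{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the linear convergence theorem, with a rate independent of the target, the starting point and the iteration.
\item We read off the coherence-based rate of KTJ and the matrix completion rate of \citet{wang} from the same proof.
\item We show that neither convention can be dropped, and that the proof reaches every bounded symmetric dictionary for which pursuit converges linearly for all targets.
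\end{itemize}

\paragraph{Notation.} Throughout, $\cH$ is a real Hilbert space and $\cS\subset\cH$ is a bounded set of atoms, not all zero. The space of finite linear combinations of atoms is $\cV:=\lin(\cS)$. In examples, $b_0,b_1,\dots$ are orthonormal vectors.

\section{Generalized Pursuit and Its Linear Rate}
For a target $y\in\cH$, consider the problem
\begin{equation}\label{eq:goal}
\min_{x\in\cV} f(x),\qquad f(x):=\tfrac12\|x-y\|^2 .
\end{equation}
Algorithm~\ref{alg} is the generalized pursuit of KTJ for this objective. The parameter $\delta\in(0,1]$ is the accuracy of the linear minimization oracle (LMO), and $\delta=1$ is the exact oracle.

\begin{algorithm}[h]
\caption{Generalized pursuit for least squares}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\cS$
\FOR{$r=1,2,\dots$}
\STATE Obtain $z_r\in\cS$ with $\ip{y-x_{r-1}}{z_r}\ge\delta\ip{y-x_{r-1}}{s}$ for all $s\in\cS$.
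\STATE Choose $\alpha\in\mathbb{R}^r$ minimizing $f(\sum_{i\le r}\alpha_iz_i)$.
\STATE \emph{Optional:} exchange atoms and adjust weights, without increasing $f$.
\STATE Set $x_r:=\sum_{i\le r}\alpha_iz_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

KTJ assert, for $y\in\cH$ and every $x_0\in\cS$, linear convergence to the minimizer $x^\star$ of \eqref{eq:goal}. We read this with two conventions.
\begin{itemize}
\item \emph{Signs.} We take $\cS=-\cS$. Equivalently, $\cS$ is arbitrary and the oracle compares absolute values of inner products, as in the footnote of KTJ on orthogonal matching pursuit.
\item \emph{Existence.} The minimizer $x^\star$ named in the statement exists for every $y\in\cH$. This says exactly that $\cV$ is closed, since a point of $\overline{\cV}\setminus\cV$ has no nearest point in $\cV$. It is automatic in finite dimension.
\end{itemize}

\begin{theorem}\label{thm:main}
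Under these conventions there is $\kappa\in(0,1]$, depending only on $\cS$, such that for every $y\in\cH$, every $x_0\in\cS$ and every $r\ge1$, Algorithm~\ref{alg} satisfies
\[
\|x_{r+1}-x^\star\|^2\le(1-\kappa\delta^2)\,\|x_r-x^\star\|^2 .
\]
\end{theorem}

\paragraph{Discussion.}
The proof, in Appendix~\ref{app:main}, shows that the polar set
\begin{equation}\label{eq:polar}
\cP:=\{p\in\cV:\ \ip{p}{s}\le1\text{ for all }s\in\cS\}
\end{equation}
is bounded. It gives
\begin{equation}\label{eq:kappa}
\kappa=\frac1{C^2M^2},\qquad C:=\sup_{p\in\cP}\|p\|,\quad M:=\sup_{s\in\cS}\|s\|.
\end{equation}
Here $\kappa\le1$ because $\cP$ contains the ball of radius $1/M$ in $\cV$. The number $1/C$ is the minimal directional width of \citet{l17}.

On $\cV$ we have $f(x)-f(x^\star)=\frac12\|x-x^\star\|^2$, and $0$ is a candidate for $x_1$. Hence
\[
f(x_r)-f(x^\star)\le\tfrac12(1-\kappa\delta^2)^{r-1}\|x^\star\|^2 ,
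\]
and $O(\log(1/\epsilon))$ iterations give accuracy $\epsilon$. The contraction starts from $x_1$ because line~3 does not keep $x_0$ among the atoms. The proof treats one iteration at a time, so $\delta$ may vary with $r$. The atoms need not have equal norms.

\subsection{Recovering the coherence-based rate}
Any bound on $\cP$ gives an explicit rate. In particular, Theorem~3 of KTJ follows without their two lemmas on Gram matrices. The coherence is computed with one atom from each pair $\pm s$.

\begin{corollary}\label{cor:coh}
Let $\cS=\{\pm s_1,\dots,\pm s_n\}$ consist of unit vectors, and suppose that $\mu:=\max_k\sum_{j\ne k}|\ip{s_j}{s_k}|<1$. Then Theorem~\ref{thm:main} holds with $\kappa=(1-\mu)/n$.
\end{corollary}

\subsection{The role of the two conventions}
Nothing in this subsection is used to prove Theorem~\ref{thm:main}. Its purpose is to show that the broader readings of the statement of KTJ are false. Both examples use the exact oracle and no atom corrections.

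\paragraph{One sign only.}
Let $\cS=\{b_1,b_2\}$, $x_0=b_1$ and $y=x^\star=b_1-b_2$. The residual is $-b_2$, so the oracle returns $b_1$. Thus $x_r=b_1$ for all $r$, and the iterates do not approach $x^\star$.

\paragraph{A minimizer for the given target only.}
Let $\cS=\{\pm b_0/2\}\cup\{\pm(b_0+b_k):k\ge1\}$, $x_0=b_0/2$ and $y=x^\star=b_0$. The first atom selected is some $b_0+b_k$. Once $r$ distinct atoms of this form have been selected, say those with $k\le r$, the residual is
\[
y-x_r=\frac{b_0-b_1-\dots-b_r}{r+1}.
\]
Its inner product is $0$ with the selected atoms, $1/(2r+2)$ with $b_0/2$, and $1/(r+1)$ with every unused $b_0+b_k$. The pattern therefore continues, and $\|x_r-x^\star\|^2=1/(r+1)$ for all $r\ge1$. Slow convergence for a finite combination of atoms is a known phenomenon; see \citet[Theorem~3.3]{bt}.

\paragraph{The closed span.}
One could instead ensure that $x^\star$ exists by redefining $\cV$ as the closure of $\lin(\cS)$ in \eqref{eq:goal} and \eqref{eq:polar}. The second paragraph of our proof then applies unchanged whenever $\cP$ is bounded. For every other symmetric dictionary, linear convergence fails, even with constants that depend on the target.

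\begin{proposition}\label{prop:slow}
Let $\cS=-\cS$ and $\cV=\overline{\lin(\cS)}$, and suppose that $\cP$ is unbounded. For every $\delta\in(0,1]$ and every positive sequence $\epsilon_r\to0$, there is $y\in\cV$ such that every run of Algorithm~\ref{alg} without atom corrections has $\sup_{r\ge1}\|x_r-y\|/\epsilon_r=\infty$.
\end{proposition}

\section{Consequences for Matrix Pursuit}
Let $\cA_1\subset\mathbb{R}^n$ and $\cA_2\subset\mathbb{R}^m$ be bounded, and let $\Omega$ be the set of observed entries. Take for $\cH$ the matrices supported on $\Omega$, with the Frobenius inner product, and let
\[
\cS=\{\pm(uv^\top)_\Omega:\ u\in\cA_1,\ v\in\cA_2\},
\]
where the subscript sets the unobserved entries to zero. This space has finite dimension, so Theorem~\ref{thm:main} applies whatever structure $\cA_1$ and $\cA_2$ encode. The same holds for the symmetric atoms $\pm(uu^\top)_\Omega$.

\paragraph{Matrix completion.}
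If $\cA_1$ and $\cA_2$ are the unit spheres, each matrix in $\cP$ has all singular values at most one. Thus $C^2\le\min(n,m)$ and $M\le1$. By \eqref{eq:kappa}, we recover the factor $1-1/\min(n,m)$ of \citet{wang} for the exact oracle.

\section*{Conclusion and Future Work}
Linear convergence of generalized pursuit follows from one line search and the boundedness of the polar set. That boundedness already follows from the solvability of \eqref{eq:goal} for every target. To obtain explicit rates for sparse or non-negative factors, it remains to estimate the radius of the corresponding polar sets.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Each $v\in\cV$ is a finite sum $\sum_jc_js_j$ with $s_j\in\cS=-\cS$, so $|\ip{p}{v}|\le\sum_j|c_j|$ for all $p\in\cP$. By uniform boundedness in the Hilbert space $\cV$, we get $C=\sup_{p\in\cP}\|p\|<\infty$.

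Since $y-x^\star\perp\cV$, replacing $y$ by $x^\star$ does not affect the algorithm. Put $e:=x^\star-x_r$, $z:=z_{r+1}$ as returned in line~2, and $a:=\ip{e}{z}$. We may assume $e\ne0$, as otherwise $x_{r+1}=x^\star$. Line~2 says that $\delta\ip{e}{s}\le a$ for all $s\in\cS$. Hence $a>0$, because $\cP$ contains no ray, and $\delta e/a\in\cP$, so $a\ge\delta\|e\|/C$. The point $x_r+az/\|z\|^2$ is a candidate in line~3, and line~4 does not increase the error. Therefore
\begin{equation}\label{eq:step}
\|x^\star-x_{r+1}\|^2\le\Big\|e-\frac{az}{\|z\|^2}\Big\|^2=\|e\|^2-\frac{a^2}{\|z\|^2}\le\Big(1-\frac{\delta^2}{C^2M^2}\Big)\|e\|^2 .
\end{equation}
\end{proof}

\paragraph{Uniform boundedness.}
We used the standard fact that a subset $\cP$ of a Hilbert space $\cV$ is bounded if $\sup_{p\in\cP}|\ip{p}{v}|<\infty$ for each $v\in\cV$. In finite dimension, let $v$ run through an orthonormal basis. In general, following \citet{sokal}, suppose that $p_k\in\cP$ and $\|p_k\|\ge4^k$ for $k\ge1$. Put $v:=\sum_k\pm3^{-k}p_k/\|p_k\|$, choosing each sign so that the new term has non-negative inner product with the sum of the earlier ones. Then
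\[
|\ip{p_k}{v}|\ge\Big(3^{-k}-\sum_{j>k}3^{-j}\Big)\|p_k\|\ge\tfrac12(4/3)^k\to\infty,
\]
a contradiction.

\paragraph{The one-step bound of KTJ.}
The first two relations in \eqref{eq:step} use neither convention. They hold whenever $x^\star$ exists and $z\ne0$. They give the iteration-dependent factor $1-\ip{e}{z}^2/(\|e\|^2\|z\|^2)$ with which the proof of KTJ ends, so that bound is also recovered in its full generality.

\subsection{Proof of Corollary~\ref{cor:coh}}
\begin{proof}
Let $p=\sum_jc_js_j\in\cP$, and let $c_k$ be a coefficient of largest absolute value. Then $1\ge|\ip{p}{s_k}|\ge(1-\mu)|c_k|$, so
\[
\|p\|^2=\sum_jc_j\ip{p}{s_j}\le n|c_k|\le\frac{n}{1-\mu}.
\]
Now apply \eqref{eq:kappa} with $M=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}
\begin{proof}
Rescale so that $M=1$. Let $K$ be the closed convex hull of $\cS$, and let $h(v):=\sup_{s\in\cS}\ip{v}{s}$. Then $h$ is a weakly lower semicontinuous norm on $\cV$, and $|\ip{v}{x}|\le h(v)\le\|v\|$ for $x\in K$. Since $\cP$ is unbounded, there are unit vectors $u\in\cV$ with $h(u)$ arbitrarily small. So $K$ has empty interior in $\cV$, and by Baire's theorem $W:=\cV\setminus\bigcup_{j\ge1}jK$ is dense in $\cV$.

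Given $w\in W$, put $U_\eta:=\{y\in\cV:\|y-w\|<1,\ h(y-w)<\eta\}$, which is an open set. We claim that for each $r\ge0$ there are $\eta,B>0$ such that, in every run with target in $U_\eta$, both $x_r$ and the unit ball of $L_r:=\lin\{z_1,\dots,z_r\}$ lie in $BK$.

For $r=0$ we have $L_0=\{0\}$ and take $\eta=B=1$. Assume the claim for $r$. The set $BK$ is weakly compact and does not contain $w$, so $\gamma:=\min_{x\in BK}h(w-x)>0$. Decrease $\eta$ so that $\eta\le\gamma/2$. For $y\in U_\eta$, the residual $e:=y-x_r$ then satisfies
\[
e\perp L_r,\qquad \ip{e}{z_{r+1}}\ge\delta h(e)\ge\delta\gamma/2,\qquad \|e\|\le\|w\|+1+B .
\]
Let $v=v'+\beta z_{r+1}$ with $v'\in L_r$ and $\|v\|\le1$. Taking the inner product with $e$ gives $|\beta|\le A:=2(\|w\|+1+B)/(\delta\gamma)$. Hence $\|v'\|\le1+A$ and $v\in((1+A)B+A)K$. Since $x_{r+1}\in L_{r+1}$ has norm at most $\|w\|+1$, the claim follows for $r+1$.

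Let $F_N$ be the set of $y\in\cV$ that admit a run with $\|y-x_r\|\le N\epsilon_r$ for all $r\ge1$. Suppose that $F_N$ is dense in some ball. We may take this ball to have center $w\in W$ and radius $2t<1$. Fix $r$ with $N\epsilon_r<t/2$, and take $\eta,B$ from the claim. Choose a unit vector $u\in\cV$ with $t\,h(u)<\eta$, $Bh(u)<t/2$ and $\ip{w}{u}\ge0$. Every $y\in F_N\cap U_\eta$ satisfies
\[
\ip{y}{u}\le Bh(u)+N\epsilon_r<t .
\]
But $w+tu$ lies in the ball and in $U_\eta$, so it is a limit of such $y$, while $\ip{w+tu}{u}\ge t$. This contradiction shows that each $F_N$ is nowhere dense. By Baire's theorem, some $y\in\cV$ lies in none of $F_1,F_2,\dots$
\end{proof}

\end{document}
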